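# The hereditary partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a hypergraph with nonnegative edge costs, we consider partitions of its nodes into $k$ nonempty shores and one free class. A constraint is hereditary if it remains satisfied when nodes move from the shores to the free class and no shore becomes empty. The hereditary partition problem asks for a partition that satisfies such a constraint, given by a membership oracle, and minimizes the cost of the edges that are cut. For every fixed $k$, we solve this problem exactly in polynomial time, by a Monte Carlo algorithm for hypergraphs of any rank and by a deterministic algorithm for graphs. Constant lower bounds on the sizes of the shores may be added. For positive costs, we also show that a hypergraph on $n$ nodes has only $n^{O(k)}$ optimal cuts over all hereditary constraints together. Finally, we classify the size-constrained generalizations of the cut separator problem that have a connected adjacency pattern, no terminals and exactly one unbounded class.

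**Keywords:** Combinatorial Optimization, Hypergraph Partitioning, Polynomial Time Algorithms, Separator Problem

## 1 Introduction

Let $H=(V,E)$ be a hypergraph on $n$ nodes with a nonnegative cost vector $c$, and let $k\le n$ and $s$ be positive integers. By a *partition* we mean a sequence $X=(X_0,X_1,\dots,X_k)$ of disjoint sets covering $V$, in which the *shores* $X_1,\dots,X_k$ are nonempty. The *free class* $X_0$ may be empty. The *cut* $\delta(X)$ consists of the edges meeting at least two classes.

A partition $Y$ is a *reduction* of $X$ if
$$Y_j\subseteq X_j\quad\text{and}\quad |Y_j|\ge\min\{s,|X_j|\}\qquad (j=1,\dots,k).$$
A family $\mathcal F$ of partitions is *$s$-hereditary* if it contains all reductions of its members. The main case is $s=1$, where we simply say *hereditary*. The *hereditary partition problem* is
$$\min\Big\{\sum_{e\in\delta(X)}c_e\ :\ X\in\mathcal F\Big\},$$
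where $\mathcal F$ is a nonempty $s$-hereditary family given by a membership oracle.

Any combination of the following conditions defines an $s$-hereditary family:

- upper bounds on the sizes or nonnegative weights of the shores;
- a list of allowed nodes for each shore, or independence of the shores in given matroids;
- a hereditary property of the shores, such as inducing a planar graph;
- nonadjacency of prescribed pairs of shores, or a minimum distance between them;
- any lower bound on $|X_0|$, and lower bounds of at most $s$ on the sizes of the shores.

The question comes from the cut separator problem of Ben-Ameur and Didi Biha [4]. There, two nonadjacent shores $A$ and $B$ contain given terminals, and the edges leaving the remaining class $C$ are paid for. Those authors ask about size constraints, which are usual for vertex separators [2], and they point to a wider class of tractable partitioning problems. We will see that a terminal together with a size bound on its shore makes the problem NP-hard. Without terminals, nonadjacency and upper bounds on the shores are both hereditary, and this property alone is enough for tractability.

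Two kinds of special cases were known. For one shore, Armon and Zwick [1] handle a size bound in graphs. Goemans and Soto [12] handle every hereditary constraint on one shore, even for symmetric submodular functions.

For several shores, the unconstrained problem with $X_0\ne\emptyset$ is the minimum $(k+1)$-cut problem. It is NP-hard when $k$ is part of the input. For fixed $k$ it was solved in graphs by Goldschmidt and Hochbaum [13]. In hypergraphs it was solved with randomization by Chandrasekaran, Xu and Yu [9] (see also [10]), and deterministically by Chandrasekaran and Chekuri [7]. Beideman, Chandrasekaran and Xu [3] allow constant lower bounds on the classes. Bérczi et al. [6] allow two terminals that must be separated in a graph. We know of no earlier polynomial algorithm for general hereditary constraints with $k\ge2$, even in graphs.

We will prove that, for fixed $k$ and $s$, the problem is solvable in randomized polynomial time in hypergraphs of any rank (Theorem 2.4). In graphs it is solvable in deterministic polynomial time (Theorem 3.3). In both cases the algorithm builds one polynomial list of partitions without looking at $\mathcal F$, and this list serves for every $\mathcal F$.

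For $F\subseteq E$ we write $c(F)=\sum_{e\in F}c_e$. For $S\subseteq V$, $\delta(S)$ is the set of edges meeting both $S$ and $V\setminus S$, and $H[S]$ is the hypergraph on $S$ formed by the edges contained in $S$. Edges of zero cost can be deleted while $\mathcal F$ is left unchanged, so we assume $c>0$ until Section 4.

Fix a partition $X$. For $S\subseteq X_j$, let $d_j(S)$ be the cost of the edges of $\delta(S)$ that are contained in $X_j$. Clearly $d_j(S\cup S')\le d_j(S)+d_j(S')$. For a reduction $Y$ of $X$, let $F(Y)$ be the set of edges of $\delta(X)$ meeting no shore of $Y$.

When we pass from $X$ to $Y$, the edges leaving the cut are those of $F(Y)$. The edges entering it are those counted by the $d_j(Y_j)$. Hence
$$c(\delta(Y))-c(\delta(X))=\sum_{j=1}^k d_j(Y_j)-c(F(Y)).\tag{1.1}$$
We call $X$ *$\alpha$-extreme* if $H[X_j]$ has at most $s$ connected components for each $j\ge1$, and
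$$c(F(Y))\le\alpha\sum_{j=1}^k d_j(Y_j)\qquad\text{for every reduction }Y\text{ of }X.\tag{1.2}$$
For $\alpha=1$ we say *extreme*. When $k=s=1$, this is, apart from ties, the classical notion of an extreme set [18].

Section 2 treats hypergraphs, and Section 3 gives the deterministic algorithm for graphs. Section 4 returns to cut separators with size constraints. Some remaining questions appear in Section 5.

## 2 A randomized polynomial time algorithm for hypergraphs

We first observe that it suffices to list the extreme partitions.

**Proposition 2.1** *If $X$ is optimal for an $s$-hereditary family $\mathcal F$, then $\mathcal F$ contains an extreme partition $X'$ with $\delta(X')=\delta(X)$.*

**Proof:** In every shore with more than $s$ components, keep $s$ components and move the others to the free class. This gives a reduction $X'\in\mathcal F$ with $\delta(X')\subseteq\delta(X)$. Equality holds because $X$ is optimal and $c>0$. The reductions of $X'$ belong to $\mathcal F$, so none is cheaper than $X'$. By (1.1), $X'$ is extreme. ∎

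The algorithm uses random contraction [16], with the exponential clocks of Gupta, Harris, Lee and Li [14]. A hypergraph may have exponentially many near-minimum cuts, so we cannot reduce the problem to their enumeration (see [8, 9]). The algorithms of [3, 9] avoid this obstacle by discounting an edge according to the fraction of the current hypergraph that it covers. In our problem the relevant fractions are those of the shores, which are unknown and may have very different sizes.

We therefore guess a few roots in each shore and refuse every contraction that would join two roots. The main point of the analysis is that the roots can be chosen, after the clocks are drawn, so that each takes part in only logarithmically many contractions.

**The algorithm.** Draw independent clocks $\tau_e$, $e\in E$, where $\tau_e$ is exponential with rate $c_e$. Only their order is used. It can be generated by drawing the edges without replacement, with probabilities proportional to their costs.

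A *guess* specifies, for each $j=1,\dots,k$:

- a nonempty set $R_j$ of at most $2s$ nodes, called *roots*, these sets being disjoint;
- an integer $m_j\in\{1,\dots,n\}$;
- an integer $p_j\in\{1,\dots,7ks\,n^{2s}\}$.

Since $k\le n$, the number of guesses is at most $(7ks\,n^{4s+1})^k\le(2n)^{8ks}$.

The *run* associated with a guess keeps $V$ divided into *blocks*, which are initially singletons. If $|R_j|<2s$, the index $j$ is *closed* from the start and $Z_j=R_j$. The other indices are initially *open*. The edges are scanned in increasing order of their clocks. For each edge $e$, the first applicable rule below is used.

- **(R1)** If $e$ meets $Z_j$ for some closed $j$, discard $e$.
- **(R2)** If at most one of the blocks meeting $e$ contains a root, merge all blocks meeting $e$.
- **(R3)** If the roots in the blocks meeting $e$ all lie in one set $R_j$, let $Z$ be the union of the blocks meeting $e\cup R_j$. When $|Z|=m_j$, we say that $e$ *proposes* $Z$ for $j$. If $Z$ is the $p_j$-th distinct set proposed for $j$, close $j$ and put $Z_j=Z$. No blocks are merged.
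- **(R4)** Otherwise, discard $e$.

A block never contains two roots. Each $Z_j$ is a union of blocks that do not change after $j$ is closed, and the sets $Z_j$ are disjoint. If all indices are eventually closed, the run outputs the partition with shores $Z_1,\dots,Z_k$. A *trial* draws the clocks once and performs the run for every guess.

**Choice of the roots.** Fix an extreme partition $X$. Call a shore *large* if it has at least $2s$ nodes, and *small* otherwise.

The *$t$-components* of a large shore $X_j$ are the components formed on $X_j$ by the edges $e\subseteq X_j$ with $\tau_e<t$. Since $H[X_j]$ has at most $s$ components, there is a first edge $g_j\subseteq X_j$ whose addition brings their number below $2s$. Put $\theta_j=\tau_{g_j}$. There are at least $2s$ $\theta_j$-components, because these are formed before $g_j$ is added.

For $v\in X_j$, let $C_v(t)$ be the $t$-component containing $v$. Define
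$$\ell_v(t)=\begin{cases}d_j(C_v(t))&\text{if }t\le\theta_j,\\0&\text{if }t>\theta_j,\end{cases}\qquad L_v=\int_0^\infty\ell_v(t)\,dt.$$
All these objects depend only on the clocks of edges outside $\delta(X)$.

**Proposition 2.2** *With probability at least $1/2$, we have $L_v\le3n$ for every node $v$ of a large shore, and each large shore $X_j$ contains a set $R_j$ of $2s$ nodes such that:*

*(a) the nodes of $R_j$ lie in distinct $\theta_j$-components;*

*(b) $g_j$ meets at least two of these components, and every $\theta_j$-component of $X_j$ meets $g_j\cup R_j$;*

*(c) $L_v\le4\ln(2n)$ for all $v\in R_j$.*

**Proof:** For $v$ in a large shore $X_j$, let $D_v$ count the merges involving the component of $v$, up to and including time $\theta_j$. We claim that
$$\mathbb E\big[\,2^{-D_v}\exp(L_v/2)\,\big]=1.\tag{2.1}$$

Condition on the history up to the start, or up to a merge that leaves at least $2s$ components. Let $W>0$ be the cost of the edges of $H[X_j]$ that are not contained in a current component. Let $d\le W$ be the cost of those among them that meet the component of $v$.

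The waiting time for the next merge is exponential with rate $W$, and $\ell_v=d$ during this time. Independently of the waiting time, the merge involves the component of $v$ with probability $d/W$. This step therefore multiplies the quantity in (2.1) by a factor whose conditional mean is
$$\frac{W}{W-d/2}\Big(1-\frac d{2W}\Big)=1.$$
There are fewer than $n$ steps, so (2.1) follows.

Sum (2.1) over the nodes of the large shores and apply Markov's inequality. With probability at least $1/2$, all these nodes satisfy
$$\exp(L_v/2)\le2n\cdot2^{D_v}.\tag{2.2}$$
Assume that this holds. Since $D_v\le n-1$, we get $\exp(L_v/2)\le 4^n$, and so $L_v\le3n$.

After $g_j$ is added there are at most $2s-1$ components. Thus $g_j$ misses at most $2s-2$ of the $\theta_j$-components. Choose $2s$ $\theta_j$-components, including all those missed by $g_j$. Taking one node from each gives (a) and (b).

To pick the node in a chosen component, go backwards through its history. A component that is not a singleton was formed by merging at least two components, and we pass to a smallest of them. The size is at least halved each time. We thus reach a node $v$ whose component took part in at most $\log_2n$ merges before $\theta_j$. Then $2^{D_v}\le2n$, and (2.2) gives (c). ∎

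**Proposition 2.3** *A trial outputs any given extreme partition $X$ with probability at least $\frac14(2n)^{-8ks}$.*

**Proof:** Fix the clocks outside $\delta(X)$ so that the conclusion of Proposition 2.2 holds, and take the sets $R_j$ that it provides. For a small shore take $R_j=X_j$. Put $m_j=|X_j|$ for all $j$. The clocks of the edges of $\delta(X)$ remain independent and exponential.

*The ideal run.* Consider the run that scans only the edges outside $\delta(X)$, with all $p_j=1$. Edges inside $X_0$ fall under (R2), and edges inside a small shore fall under (R1). In a large shore $X_j$, the edges preceding $g_j$ fall under (R2) by (a). By (b), the edge $g_j$ proposes $X_j$ and closes $j$.

The state of this run just before time $t$ will be called the *ideal state at $t$*. In it, $j$ is open exactly when $X_j$ is large and $t\le\theta_j$. The blocks in $X_j$ are then its $t$-components. Every other $j$ is closed, with $Z_j=X_j$.

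A *selection* is a set $Q$ consisting of $s$ nodes from each large shore. Define a reduction $Y(Q,t)$ of $X$ as follows. Its $j$-th shore is $\bigcup_{v\in Q\cap X_j}C_v(t)$ if $j$ is open in the ideal state at $t$, and is $X_j$ otherwise. Since $d_j(X_j)=0$, inequality (1.2) and the subadditivity of $d_j$ give
$$c\big(F(Y(Q,t))\big)\le\sum_{v\in Q}\ell_v(t).\tag{2.3}$$
Divide the roots of the large shores into two disjoint selections $Q^1$ and $Q^2$.

*Wrong merges.* Call $e\in\delta(X)$ *harmful at $t$* if it would fall under (R2) in the ideal state at $t$. Blocks only grow, blocks with different roots never merge, and closed indices stay closed. The times at which $e$ is harmful therefore form an initial interval. Let $h_e$ be its length.

A harmful edge misses all closed shores and meets at most one block containing a root. It thus belongs to $F(Y(Q^1,t))$ or to $F(Y(Q^2,t))$. Integrating (2.3) and using (c), we obtain
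$$\sum_{e\in\delta(X)}c_eh_e\le\sum_{v\in Q^1\cup Q^2}L_v\le8ks\ln(2n).$$
Let $\mathcal A$ be the event that $\tau_e>h_e$ for all $e\in\delta(X)$. Then
$$\Pr(\mathcal A)=\exp\Big(-\sum_{e\in\delta(X)}c_eh_e\Big)\ge(2n)^{-8ks}.\tag{2.4}$$

*Wrong proposals.* Call $e\in\delta(X)$ *misleading at $t$* if, in the ideal state at $t$, it would propose for some $j$ a set $Z$ with $|X_j\setminus Z|\ge s$.

In that case choose $S\subseteq X_j\setminus Z$ with $|S|=s$, and consider the selection $Q_S=(Q^1\setminus X_j)\cup S$. The set $Z$ is a union of blocks and contains $e$, so $e$ misses the blocks of the nodes of $S$. Since $e$ falls under (R3), it also misses the closed shores and the blocks of all roots outside $R_j$. Hence $e\in F(Y(Q_S,t))$.

There are at most $n^s$ possible sets $S$, and each determines $j$. Let $\mu_e$ be the measure of the set of times at which $e$ is misleading. From (2.3) and $L_v\le3n$ we get
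$$\sum_{e\in\delta(X)}c_e\mu_e\le n^s\cdot ks\cdot3n.$$
Conditionally on $\mathcal A$, the variable $\tau_e-h_e$ is exponential with rate $c_e$, so $\tau_e$ has density at most $c_e$. The expected number of edges $e$ that are misleading at $\tau_e$ is therefore at most $3ks\,n^{s+1}$. Let $\mathcal B$ be the event that there are at most $6ks\,n^{s+1}$ such edges. Markov's inequality gives $\Pr(\mathcal B\mid\mathcal A)\ge1/2$.

*The actual run.* Suppose that $\mathcal A$ and $\mathcal B$ hold. Test each edge $e\in E$ against the ideal state at $\tau_e$. For each large shore $X_j$, record in order the distinct sets proposed for $j$.

An edge of $\delta(X)$ cannot propose $X_j$, because an edge is contained in the set that it proposes. The record therefore ends with $X_j$, proposed by $g_j$. Let $p_j$ be the length of the record.

There are at most $\sum_{i=0}^{s-1}n^{2i}$ sets $Z$ with $|Z|=|X_j|$ and $|X_j\setminus Z|<s$. Every other recorded set comes from a misleading edge. Hence
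$$p_j\le s\,n^{2s-2}+6ks\,n^{s+1}\le7ks\,n^{2s}.$$
With $p_j=1$ for the small shores, we have a valid guess.

By induction on the scanned edges, the run for this guess has the same blocks and closed sets as the ideal run. Indeed, no edge of $\delta(X)$ causes a merge, by $\mathcal A$. By the choice of $p_j$, an open index $j$ is closed exactly when $g_j$ proposes $X_j$. This run therefore outputs $X$. Multiplying the three probabilities $1/2$, $(2n)^{-8ks}$ and $1/2$ ends the proof. ∎

**Theorem 2.4** *Let $H$ be a hypergraph on $n$ nodes with positive costs, and let $0<\varepsilon\le1/2$.*

*(i) $H$ has at most $4(2n)^{16ks}$ extreme partitions. Consequently, at most this many edge sets are the cut of an optimal partition for some $s$-hereditary family.*

*(ii) In $(2n)^{O(ks)}(|E|+1)^{O(1)}\log(1/\varepsilon)$ operations, one can build a list that contains all extreme partitions with probability at least $1-\varepsilon$. In that event, the list contains an optimal partition for every nonempty $s$-hereditary family.*

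*In particular, for fixed $k$ and $s$, the hereditary partition problem with nonnegative costs has a polynomial time Monte Carlo algorithm.*

**Proof:** A trial outputs at most $(2n)^{8ks}$ partitions. Summing the probabilities in Proposition 2.3 over all extreme partitions gives the bound $N=4(2n)^{16ks}$ on their number.

After $\lceil4(2n)^{8ks}\ln(N/\varepsilon)\rceil$ independent trials, a given extreme partition is missing with probability at most $\varepsilon/N$. A union bound gives the first assertion of (ii). The assertions about optimal partitions follow from Proposition 2.1. To solve the problem, we query the oracle on each listed partition and return a cheapest feasible one. ∎

The exponent in (i) must grow linearly with $k$. Take $k$ disjoint cycles of length $q\ge3$ with unit costs, and require $X_j$ to be a proper subset of the $j$-th cycle. This hereditary family has $\binom q2^k=\Omega(n^{2k})$ optimal cuts for fixed $k$. In comparison, a graph has $O(n^{k+1})$ unconstrained minimum $(k+1)$-cuts [14].

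## 3 A deterministic polynomial time algorithm for graphs

In this section $H$ is a graph $G$. We use the following known result. For $\beta\ge1$, a connected graph with positive costs has $n^{O(\beta)}$ cuts of cost at most $\beta$ times the minimum [16], and they can be listed deterministically in $n^{O(\beta)}$ operations [17].

As in the strength decomposition of Benczúr and Karger [5], we split $G$ recursively. Starting from $V$, each set $K$ with at least two nodes is divided along a minimum cut of $G[K]$. Let $\mathcal K$ be the family of the $2n-1$ sets obtained, including $V$ and the singletons.

Put $\beta=2s(8k+1)$. Let $\mathcal L$ consist of the members of $\mathcal K$ and of both sides of every cut of $G[K]$ whose cost is at most $\beta$ times the minimum, for all $K\in\mathcal K$ with $G[K]$ connected. This family can be built in $n^{O(ks)}$ operations.

**Proposition 3.1** *Let $|U|\ge2$. If every cut of $G[U]$ costs at least $\lambda>0$ and $c(\delta(U))\le\beta\lambda$, then $U\in\mathcal L$.*

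**Proof:** Let $K$ be the smallest member of $\mathcal K$ containing $U$. The minimum cut used to divide $K$ also divides $U$, so it costs at least $\lambda$. In particular $G[K]$ is connected. Either $U=K$, or $U$ is a side of a cut of $G[K]$ of cost at most $\beta\lambda$. ∎

**Proposition 3.2** *Every $2$-extreme partition $X$ has a shore that is a union of fewer than $2s$ members of $\mathcal L$.*

**Proof:** This is clear if some shore has fewer than $2s$ nodes. Otherwise, let $\lambda_j$ be the minimum cost of cutting $G[X_j]$ into $2s$ nonempty parts. It is positive, because $G[X_j]$ has at most $s$ components. We may assume that $\lambda_1$ is the largest of these numbers.

For each $j$, group the $2s$ parts of an optimal division into two unions of $s$ parts. Let $Y_j$ be one of these two unions, chosen uniformly and independently. This defines a reduction $Y$ with $d_j(Y_j)\le\lambda_1$ for all $j$. An edge of $\delta(X)$ has its ends in different classes, so it belongs to $F(Y)$ with probability at least $1/4$. Taking expectations in (1.2) gives
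$$c(\delta(X))\le8k\lambda_1.$$

Now start from $X_1$, and divide a current piece whenever its induced graph has a cut of cost less than $\lambda_1/(2s)$. We never reach $2s$ pieces, since that would cost less than $\lambda_1$. Each final piece $U$ satisfies
$$c(\delta(U))\le(8k+1)\lambda_1=\beta\,\frac{\lambda_1}{2s}.$$
Either $U$ is a singleton, or Proposition 3.1 applies with $\lambda=\lambda_1/(2s)$. ∎

The factor $2$ allows us to divide the free class between two terminals. The second part of the next theorem uses this to extend the result of [6].

**Theorem 3.3** *Let $G$ be a graph with nonnegative costs and $\mathcal F$ a nonempty $s$-hereditary family. Each of the following problems can be solved deterministically with $n^{O(k^2s^2)}$ operations and oracle calls.*

*(i) The hereditary partition problem.*

*(ii) Given distinct nodes $a,b$ lying in the free class of every member of $\mathcal F$, choose $X\in\mathcal F$ and divide $X_0$ into $A\ni a$ and $B\ni b$, minimizing the cost of the edges between different classes of $\{A,B,X_1,\dots,X_k\}$.*

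**Proof:** We first list all $2$-extreme partitions. By Proposition 3.2, there are $n^{O(ks^2)}$ candidates for one of the shores $X_j$. Restrict (1.2) to the reductions with $Y_j=X_j$. This shows that the other classes form a $2$-extreme partition of $G-X_j$ with $k-1$ shores. Recursion therefore gives a list of size $n^{O(k^2s^2)}$ containing all $2$-extreme partitions. Part (i) follows from Proposition 2.1.

For (ii), take an optimal solution $(X,A,B)$ with $|X_0|$ maximum. Let $Y$ be a reduction of $X$, and move $Y_0\setminus X_0$ into $A$. The edges entering the cut cost $\sum_jd_j(Y_j)$. All edges of $F(Y)$ with no end in $B$ leave the cut, so by optimality they cost at most $\sum_jd_j(Y_j)$. The same holds with $A$ and $B$ exchanged.

Every edge of $F(Y)$ has an end in a shore of $X$, so it misses $A$ or $B$. This proves (1.2) with $\alpha=2$. If a shore had more than $s$ components, we could move one of them into $A$ without increasing the cost, contrary to the choice of $X$. Thus $X$ is $2$-extreme. It remains to compute a minimum $a$–$b$ cut in $G[X_0]$ for each feasible $X$ in the list. ∎

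## 4 Size constraints

We first explain why terminals cannot be placed in constrained shores. The following fact is known (see [15]), and we include the short reduction.

**Proposition 4.1** *Given a graph with nonnegative costs, a node $a$ and an integer $1\le u<n$, it is NP-hard to minimize $c(\delta(A))$ subject to $a\in A$ and $|A|\le u$.*

**Proof:** Take an instance of the NP-hard minimum bisection problem [11], with $2q$ nodes and $m$ edges of unit cost. Join a new node $a$ to every node by an edge of cost $m+1$, and put $u=q+1$. A feasible set with $q+1$ nodes costs $q(m+1)$ plus the size of the corresponding bisection. Every smaller feasible set costs at least $(q+1)(m+1)$. The optimal sets therefore give minimum bisections. ∎

Adding an isolated node $b$ shows that the cut separator problem of [4] becomes NP-hard when $|A|$ is bounded. Without terminals, bounds on $|A|$ and $|B|$ are easy to handle. Indeed, $c(\delta(C))=c(\delta(A))+c(\delta(B))$, so each shore may be replaced separately by an extreme set. This argument fails when shores may share edges, but Theorem 3.3 still applies.

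Let $M$ be a fixed connected graph on $\{0,\dots,k\}$, called a *pattern*. An instance of the *bounded $M$-separator problem* is a graph with nonnegative costs, together with integers $u_1,\dots,u_k$. We minimize $c(\delta(X))$ subject to the following conditions:

- $X_0\ne\emptyset$, and $|X_j|\le u_j$ for $j=1,\dots,k$;
- no edge, even of zero cost, joins $X_i$ to $X_j$ when $i$ and $j$ are distinct and nonadjacent in $M$.

Cut separators correspond to a path on three nodes with middle node $0$.

**Theorem 4.2** *For a fixed connected pattern $M$, the bounded $M$-separator problem is solvable in polynomial time if $0$ is adjacent to every other node of $M$. Otherwise it is NP-hard.*

**Proof:** If $0$ is adjacent to every other node, the feasible family is hereditary and Theorem 3.3 applies. The instance is infeasible exactly when no listed partition is feasible.

Otherwise, choose $h$ at distance two from $0$ in $M$, and let $g$ be a common neighbor of $0$ and $h$. Take an instance $(G,c,a,u)$ of Proposition 4.1 and put $W=c(E)+1$. We modify it as follows.

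- To each node of $G$, attach a path of $k$ new nodes using edges of cost $W$. This forms a *cluster* of $k+1$ nodes.
- For each $j\notin\{0,g\}$, add a cluster $P_j$, which is a path on $j$ nodes with edges of cost $W$. Put $u_j=j$.
- Join $a$ to a node of $P_h$ by an edge of zero cost, and put $u_g=(k+1)u$.

Every feasible set $A$ gives a feasible partition of cost $c(\delta(A))<W$. Its shore $X_g$ is the union of the clusters of the nodes of $A$, and its other shores are the $P_j$.

Conversely, a feasible partition of cost less than $W$ divides no cluster. For $j\notin\{0,g\}$, the shore $X_j$ can only contain clusters $P_i$ with $i\le j$. Since the shores are nonempty and disjoint, induction on $j$ gives $X_j=P_j$. The node $a$ is adjacent to $X_h$, so it cannot lie in $X_0$. Hence $X_g$ is the union of the clusters of a set $A\ni a$ with $|A|\le u$, and the partition costs $c(\delta(A))$. ∎

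It also matters that a cut edge is paid for only once. The result of [12] for arbitrary symmetric submodular functions $f$ does not extend to the objective $\sum_{j=0}^kf(X_j)$, unless P = NP.

**Proposition 4.3** *In hypergraphs, it is NP-hard to minimize $\sum_{j=0}^2c(\delta(X_j))$ over the partitions with two shores, subject to upper bounds on $|X_1|$ and $|X_2|$.*

**Proof:** To a bisection instance with $2q$ nodes and $m$ unit edges, add the edge $V$ with cost $W=2m+1$. Bound both shores by $q$. If $X_0\neq\emptyset$, the objective is at least $3W$. If $X_0=\emptyset$, the shores form a bisection. The objective is then $2W$ plus twice the size of this bisection, which is less than $3W$. ∎

## 5 Conclusion

For a fixed number of shores and nonnegative costs, minimum cost partitioning remains polynomial under every hereditary constraint. One list of partitions, depending only on the hypergraph and its costs, serves for all such constraints. For bounded separator problems with a connected pattern and one unbounded class, the patterns covered by this result are exactly the tractable ones, unless P = NP.

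Our algorithm for hypergraphs is randomized, whereas the special cases treated in [7] and [12] have deterministic algorithms. We leave its derandomization open. We have also not optimized the exponent. For $s=1$ and fixed $k$, the maximum number of extreme partitions lies between $\Omega(n^{2k})$ and $O(n^{16k})$, and it would be interesting to know whether the lower bound is tight.
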